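# A SHARP STABILITY ESTIMATE FOR THE GMRES AND ARNOLDI MIN-MAX PROBLEMS NEAR NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal matrix, the polynomial min-max bounds for the GMRES and Arnoldi methods are attained at each step by some initial vector. For a nonnormal matrix, the min-max value can exceed the worst case by an arbitrarily large factor. We estimate this factor for complex matrices with distinct nonzero eigenvalues and complex initial vectors, in terms of the eigenvector condition number $\kappa$. Its supremum over all dimensions, steps and spectra is
$$1+\gamma(\kappa-1)+O((\kappa-1)^2)\quad\text{as }\kappa\to1,\qquad \gamma=0.3778\ldots$$

More precisely, let $\chi$ be the largest eigenvalue condition number. For $\kappa\le 9/8$ the factor is at most $\chi B(\kappa)$, where $B$ is an explicit function. For every $\kappa>1$ there are matrices with $\chi$ arbitrarily close to one for which the factor is asymptotically at least $B(\kappa)$. A weaker upper bound holds for all $\kappa$. For a fixed real spectrum, the complex Grothendieck constant is the optimal factor between the first-order variations of the two values at a Hermitian matrix.

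**Key words.** Krylov subspaces, ideal GMRES, worst-case GMRES, min-max problem, nonnormal matrices, convex optimization, Grothendieck's inequality.

## 1. Introduction.

This paper deals with the sharpness of polynomial bounds for two Krylov subspace methods: GMRES for $Ax=b$, and Arnoldi's method for $Au=\lambda u$. Both draw their approximations from
$$\mathcal K_m(A,v)=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}.$$
The largest error over all initial vectors is a max-min value $\Psi$. Exchanging the maximum and the minimum gives an upper bound $\Phi$, the *ideal* value in the terminology of Greenbaum and Trefethen [8]. It is the value of a convex program.

For normal matrices, Bellalij, Saad and Sadok [1, Theorem 5.1] proved for both methods that $\Psi$ equals a min-max value on the spectrum, so that $\Phi=\Psi$. Other proofs and more general forms are due to Greenbaum and Gurvits [7], Joubert [9], and Liesen and Tichý [11]. Faber, Joubert, Knill and Manteuffel [4] and Toh [13] showed that equality can fail for nonnormal matrices, and $\Phi/\Psi$ is unbounded in Toh's example. Criteria for equality are given by Faber, Liesen and Tichý [5].

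The same question occurs in operator theory as the factorization property $\mathbb A_1(r)$. Davidson and Hamilton [3] note that an algebra similar to the diagonal algebra has this property for some $r$, and they give numerical evidence that $r=1$ can fail. The similarity argument gives $\Phi\le\kappa^2\Psi$, a bound with slope $2$ at $\kappa=1$.

Our aim is a quantitative form of the theorem of [1] for diagonalizable matrices, with the best possible slope. This slope is $\gamma=0.3778\ldots$ The bounds do not depend on the dimension, the step or the location of the eigenvalues, and they reduce to that theorem when $\kappa=1$.

Two tools come from the study of semidefinite relaxations. Rounding by a truncated linear function of a Gaussian projection is due to Feige and Langberg [6]; see also Charikar and Wirth [2]. Extremal examples built from the projection onto linear functions go back to the lower bounds of Davie and Reeds for Grothendieck's constant (see [10, 12]), and Khot and O'Donnell [10] matched such examples to this rounding. Here the rounded vectors must also satisfy $N$ bilinear equations exactly, and the two quadratic forms involved must be inverse to each other. Lemmas 4.1 and 4.2 and Proposition 4.4 deal with these requirements.

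### 1.1. Overview.

Section 2 recalls the two problems and gives their dual forms. Section 3 introduces the function $B$. Section 4 bounds the cost of passing from a solution of the convex program to a single initial vector. Section 5 contains the main results, and Section 6 some concluding remarks.

### 1.2. Preliminaries and notations.

All vectors and polynomials are complex. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E$ for expectation. The polynomials of degree at most $m$ form $\mathbb P_m$.

As in [1], $A=U\Lambda U^{-1}\in\mathbb C^{N\times N}$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_N$, and $1\le m<N$. Let $\kappa\ge\|U\|\,\|U^{-1}\|$. We multiply $U$ by a scalar so that $G=U^HU$ satisfies
$$\kappa^{-1}I\preceq G\preceq\kappa I. \tag{1.1}$$
The condition number of $\lambda_j$ is $\chi_j=\big(G_{jj}(G^{-1})_{jj}\big)^{1/2}$, and we put $\chi=\max_j\chi_j$. Since $2\chi_j\le(G+G^{-1})_{jj}$,
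$$1\le\chi\le\tfrac12(\kappa+\kappa^{-1}). \tag{1.2}$$
For $z\in\mathbb C^N$ we write $z(A)=U\operatorname{diag}(z)U^{-1}$.

## 2. Outline of the convergence analysis for the two methods.

### 2.1. Review.

For the initial residual $v$, the $m$th GMRES residual norm is the minimum of $\|p(A)v\|$ over $p\in\mathbb P_m$ with $p(0)=1$.

For Arnoldi's method, expand $v=\sum_j\alpha_ju_j$ in eigenvectors. The quantity studied in [1] is the distance from $\alpha_1u_1=e_1(A)v$ to $\mathcal K_m(A,v)$.

Both quantities equal $\min_{z\in\mathcal A}\|z(A)v\|$, where $\mathcal A$ is the affine set
$$\mathcal A=\{(p(\lambda_j))_j:\ p\in\mathbb P_m,\ p(0)=1\}\qquad\text{(GMRES case)},$$
$$\mathcal A=\{e_1-(q(\lambda_j))_j:\ q\in\mathbb P_{m-1}\}\qquad\text{(Arnoldi's case)}.$$
Since $m<N$, we have $0\notin\mathcal A$.

### 2.2. Analysis based on approximation theory.

Define
$$M=\min_{z\in\mathcal A}\|z\|_\infty,\qquad \Phi=\min_{z\in\mathcal A}\|z(A)\|,\qquad \Psi=\sup_{\|v\|=1}\ \min_{z\in\mathcal A}\|z(A)v\|.$$
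Then $\Psi\le\Phi$ and $M\le\Phi\le\kappa M$. The number
$$\theta=\Phi/(\kappa M)\in(0,1]$$
measures the tightness of the last inequality. In this notation, [1, Theorem 5.1] says that $\Psi=M$ when $\kappa=1$.

### 2.3. Analysis based on optimization theory.

Let
$$\mathcal W=\{w\in\mathbb C^N:\ w^Tz=1\text{ for all }z\in\mathcal A\}.$$
A *factorization* of $w\in\mathbb C^N$ is a pair $X,Y\in\mathbb C^{N\times k}$ such that $XY^H$ has diagonal $w$. For any pair of such matrices, define the cost
$$J(X,Y)=\tfrac12\big(\operatorname{tr}X^HGX+\operatorname{tr}Y^HG^{-1}Y\big).$$
Let $\nu(w)$ be the least cost of a factorization of $w$, and $\nu_1(w)$ the least cost with $k=1$.

The function $\nu_1$ is absolutely homogeneous. It is lower semicontinuous, because its sublevel sets are continuous images of compact sets. By (1.1),
$$\kappa^{-1}\|w\|_1\le\nu(w)\le\nu_1(w)\le\kappa\|w\|_1. \tag{2.1}$$
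The following duality is standard; compare [3, 5].

**LEMMA 2.1.** *The function $\nu$ is a norm, and*
$$\frac1M=\min_{w\in\mathcal W}\|w\|_1,\qquad \frac1\Phi=\min_{w\in\mathcal W}\nu(w),\qquad \frac1\Psi=\min_{w\in\mathcal W}\nu_1(w).$$

*Proof.* In a finite-dimensional normed space, the reciprocal of the distance from $0$ to an affine set is the least norm of a linear functional equal to one on that set. Both are infinite if the set contains $0$. This gives the first formula.

The norm dual to $z\mapsto\|z(A)\|$, evaluated at $w$, is the least trace norm of a matrix $C$ such that $U^{-1}CU$ has diagonal $w$. The trace norm of $C$ is the minimum of $\frac12(\|C_1\|_F^2+\|C_2\|_F^2)$ over $C=C_1C_2^H$. Substituting $C_1=UX$ and $C_2=U^{-H}Y$ shows that this dual norm is $\nu$. The second formula follows.

Finally, let $v=Ux$ be a unit vector. The functional $(U^{-H}y)^H$ equals one on $\{z(A)v:z\in\mathcal A\}$ exactly when $(x_j\bar y_j)_j\in\mathcal W$. Hence $1/\Psi$ is the infimum of $\|Ux\|\,\|U^{-H}y\|$ over such pairs. This product is the minimum of $J(sx,y/s)$ over $s>0$. □

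## 3. Characterization of the optimal constant.

### 3.1. General context.

Let $\kappa>1$. For $t>0$ put $T=t(\kappa+1)/(\kappa-1)$, and determine $t$ by
$$1-e^{-t^2}+t\int_t^Te^{-r^2}dr+\frac tT\,e^{-T^2}=\frac{\kappa}{\kappa+1}. \tag{3.1}$$
Define
$$B(\kappa)=\kappa\left(1-\frac{\kappa-1}{t}\int_t^Te^{-r^2}dr\right),\qquad B(1)=1. \tag{3.2}$$

These formulas have a probabilistic meaning. Let $g$ be a standard complex Gaussian variable and $r=|g|$, so that $r>s$ with probability $e^{-s^2}$. Put
$$\rho(r)=\min\{\max\{r,t\},T\}.$$
Integration by parts shows that the left side of (3.1) is $\mathbb E[tr^2/\rho(r)]$. This increases strictly from $(\kappa-1)/(\kappa+1)$ to $1$ as $t$ runs over $(0,\infty)$. Thus (3.1) has exactly one solution.

For this $t$, set
$$f(g)=\frac{g}{\rho(|g|)},\qquad \tau(r)=\kappa-\frac{\kappa-1}{t}\rho(r),$$
$$a=\mathbb E[f(g)\bar g]=\frac{\kappa}{(\kappa+1)t},\qquad b=\mathbb E|f(g)|^2,\qquad \eta=\mathbb E\big|1-|f(g)|^2\big|.$$
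The function $\tau$ equals $1$ on $[0,t]$, decreases linearly on $[t,T]$, and equals $-1$ beyond $T$.

**LEMMA 3.1.** *For $\kappa>1$ the following assertions hold.*

1. *$B(\kappa)=\kappa\,\mathbb E\tau=a^2+\kappa^2(b-a^2)+\kappa\eta$. Moreover, $1\le B(\kappa)\le\kappa$ and $a^2\le b\le2$.*
2. *$\mathbb E[r^2/(\kappa-\tau)]=\kappa/(\kappa^2-1)$ and $\mathbb E[r^2\tau]>0$.*
3. *If $\kappa\le9/8$, then $a\kappa<1$.*

*Proof.* Since $\mathbb E\rho=t+\int_t^Te^{-r^2}dr$, we have $B=\kappa\mathbb E\tau\le\kappa$. On the intervals $[0,t]$, $[t,T]$ and $[T,\infty)$ we have, respectively, $|f|\le1$, $|f|=1$ and $|f|\ge1$. Hence $\eta=\mathbb E[\tau(1-|f|^2)]$. Also
$$\kappa\,\mathbb E[(\kappa-\tau)|f|^2]=\frac{\kappa(\kappa-1)}{t}\,a=(\kappa^2-1)a^2.$$
These two identities give the second expression for $B$. The Cauchy–Schwarz inequality gives $a^2\le b$. Consequently $B\ge b+|1-b|\ge1$ and $\kappa\ge B\ge\kappa(b-1)$. This proves assertion 1.

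The equality in assertion 2 is $ta/(\kappa-1)=\kappa/(\kappa^2-1)$. For $|s|\le1$ we have
$$\frac1{\kappa-s}\le\frac{\kappa+s}{\kappa^2-1}, \tag{3.3}$$
with strict inequality if $|s|<1$. Putting $s=\tau(r)$, multiplying by $r^2$ and taking expectations gives $\mathbb E[r^2\tau]>0$.

If $\kappa\le9/8$, then $a\le\sqrt2$ gives $T\ge17t>17/(2\sqrt2)>6$. Since $\rho(r)\ge r$ for $r\le T$,
$$a\le\mathbb Er+\frac{(1+T^2)e^{-T^2}}{T}\le\frac{\sqrt\pi}2+\frac{37}{6}e^{-36}<\frac89.\qquad\square$$

Let $t_0=0.5832\ldots$ and $t_\infty>0$ be the solutions of
$$1-e^{-t_0^2}+t_0\int_{t_0}^\infty e^{-r^2}dr=\frac12,\qquad (1+t_\infty^2)e^{-t_\infty^2}=\frac12,$$
and put
$$\gamma=1-\frac1{t_0}\int_{t_0}^\infty e^{-r^2}dr=0.3778\ldots,\qquad \gamma_\infty=1-2e^{-t_\infty^2}=0.6266\ldots$$

**LEMMA 3.2.** *We have $B(\kappa)=1+\gamma(\kappa-1)+O((\kappa-1)^2)$ as $\kappa\downarrow1$, and $B(\kappa)/\kappa\to\gamma_\infty$ as $\kappa\to\infty$.*

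*Proof.* As $\kappa\downarrow1$, the terms $e^{-T^2}$ and $\int_T^\infty e^{-r^2}dr$ tend to zero with all their derivatives, locally uniformly in $t>0$. Thus (3.1) extends smoothly to $\kappa=1$, where it becomes the equation for $t_0$. There the derivative of its left side in $t$ is $te^{-t^2}+\int_t^\infty e^{-r^2}dr>0$. The implicit function theorem gives $t=t_0+O(\kappa-1)$, and (3.2) gives the expansion.

Equation (3.1) also reads $\mathbb E[r^2(1-t/\rho)]=1/(\kappa+1)$. The factor $1-t/\rho$ increases from $0$ at $r=t$ to $2/(\kappa+1)$ at $r=T$. Therefore
$$(1+T^2)e^{-T^2}\le\tfrac12\le(1+t^2)e^{-t^2},$$
that is, $t\le t_\infty\le T$. Since $T-t=2t/(\kappa-1)$, both $t$ and $T$ tend to $t_\infty$ as $\kappa\to\infty$. The limit follows from (3.2). □

### 3.2. Application to a finite set of points.

The next lemma supplies the basic block of the extremal matrices.

**LEMMA 3.3.** *Let $\kappa>1$ and $\delta>0$. There is a matrix $S\in\mathbb C^{L\times d}$, with rows of norm one, that has the following property. Let $P$ be the orthogonal projector onto the range of $S$, and let $Q=\kappa^{-1}P+\kappa(I-P)$. For all $x,y\in\mathbb C^L$ there is a diagonal matrix $\Theta$, with entries in $[-1,1]$, such that*
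$$x^HQx+y^HQy\ge2\operatorname{Re}y^H\Theta x,\qquad \kappa\operatorname{tr}\Theta\ge(B(\kappa)-\delta)L.$$

*Proof.* Put $\tilde\tau(r)=\tau(cr)$ with $c>1$. Then $\tilde\tau\le\tau$, strictly on an interval. For $c$ close enough to one, Lemma 3.1 gives
$$\mathbb E\frac{r^2}{\kappa-\tilde\tau(r)}<\frac\kappa{\kappa^2-1},\qquad \mathbb E[r^2\tilde\tau(r)]>0,\qquad \kappa\,\mathbb E\tilde\tau(r)>\max\{B-\delta,0\}. \tag{3.4}$$

Let $s$ be a uniformly distributed unit row vector in $\mathbb C^d$. For unit column vectors $e,e'$, put $h=\sqrt d\,se$ and $h'=\sqrt d\,se'$. We claim that, for large $d$ and all $e,e'$,
$$\mathbb E\frac{|h|^2}{\kappa-\tilde\tau(|h|)}<\frac{\kappa\,\mathbb E|h|^2}{\kappa^2-1},\qquad \mathbb E\big[\tilde\tau(|h|)|h'|^2\big]>0,\qquad \kappa\,\mathbb E\tilde\tau(|h|)>B-\delta. \tag{3.5}$$
By unitary invariance we may take $e=e_1$ and $e'\in\operatorname{span}\{e_1,e_2\}$. Changing the sign of the second coordinate of $s$ shows that the middle expectation is a convex combination of its values for $e'=e_1$ and $e'=e_2$. As $d\to\infty$, the first two coordinates of $\sqrt d\,s$ converge in law to independent standard complex Gaussians, with bounded fourth moments. So (3.5) follows from (3.4).

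Fix such a $d$. The integrands in (3.5) are jointly continuous on the compact set of triples $(s,e,e')$. Their averages along an equidistributed sequence on the sphere therefore converge uniformly in $(e,e')$. Hence (3.5) remains true, for all $e,e'$, when $\mathbb E$ is the average over suitable points $s_1,\dots,s_L$. These points are the rows of $S$.

Given $x,y$, put $u=(x+y)/2$ and $v=(x-y)/2$. Choose unit vectors $e,e'$ so that $Pu$ is a multiple of $h=\sqrt d\,Se$ and $Pv$ is a multiple of $h'=\sqrt d\,Se'$. By (3.5), these two vectors are nonzero. Let $\tau_j=\tilde\tau(|h_j|)$ and $\Theta=\operatorname{diag}(\tau_j)$. The last inequality of (3.5) is the required trace bound.

The Cauchy–Schwarz inequality and the first inequality of (3.5) give
$$\|Pu\|^2=\frac{|h^Hu|^2}{\|h\|^2}\le\frac{u^H(\kappa I-\Theta)u}{\|h\|^2}\sum_j\frac{|h_j|^2}{\kappa-\tau_j}\le\frac{\kappa}{\kappa^2-1}\,u^H(\kappa I-\Theta)u.$$
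Since $Q=\kappa I-\frac{\kappa^2-1}{\kappa}P$, this means that $u^HQu\ge u^H\Theta u$.

By (3.3) with $s=-\tau_j$ and the second inequality of (3.5),
$$\sum_j\frac{|h'_j|^2}{\kappa+\tau_j}\le\frac{\kappa\|h'\|^2}{\kappa^2-1}.$$
The same argument now gives $v^HQv\ge-v^H\Theta v$. Hence
$$x^HQx+y^HQy=2u^HQu+2v^HQv\ge2u^H\Theta u-2v^H\Theta v=2\operatorname{Re}y^H\Theta x.\qquad\square$$

## 4. Factorizations of rank one.

### 4.1. Upper bounds.

We first show how to turn an approximate factorization into an exact one.

**LEMMA 4.1.** *For all $w,x,y\in\mathbb C^N$,*
$$\nu_1(w)\le J(x,y)+\sum_j\chi_j\,|w_j-x_j\bar y_j|.$$

*Proof.* Put $d_j=w_j-x_j\bar y_j$. Coordinates with $d_j=0$ are left unchanged. For each other $j$, choose $p_j,q_j$ with
$$p_j\bar q_j=d_j,\qquad G_{jj}|p_j|^2=(G^{-1})_{jj}|q_j|^2=\chi_j|d_j|.$$
These conditions are preserved when $p_j$ and $q_j$ are multiplied by the same unimodular number. The factor $-1$ changes the sign of
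$$c_j=(p_j\bar y_j+x_j\bar q_j)/d_j.$$
By the intermediate value theorem, we may therefore assume that $c_j$ is real.

The equation $\omega^2+c_j\omega=1$ then has one positive and one negative root. Let $\omega_j$ be a random variable of mean zero supported on these roots, so that $\mathbb E\omega_j^2=1$. Take the $\omega_j$ independent, and put
$$\tilde x_j=x_j+p_j\omega_j,\qquad \tilde y_j=y_j+q_j\omega_j.$$
For every outcome,
$$\tilde x_j\overline{\tilde y_j}=x_j\bar y_j+d_j(c_j\omega_j+\omega_j^2)=w_j.$$
By independence, $\mathbb EJ(\tilde x,\tilde y)=J(x,y)+\sum_j\chi_j|d_j|$. □

For a given $w$, write $W=\|w\|_1$, and let $D$ be a diagonal unitary matrix with $w_j=|w_j|\overline{D_{jj}}$. If the rows of $Z$ have norms $|w_j|^{1/2}$, then $(Z,DZ)$ is a factorization of $w$. We call it *balanced*.

**LEMMA 4.2.** *For every factorization $(X,Y)$ of $w$ there is a balanced factorization, with the same number of columns, such that*
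$$J(Z,DZ)-W/\kappa\le\kappa^2\big(J(X,Y)-W/\kappa\big).$$

*Proof.* Let $x_j$ and $y_j$ be the rows of $X$ and $Y'=D^HY$. Then $x_jy_j^H=|w_j|$, so $\|x_j+y_j\|\ge2|w_j|^{1/2}$. Let the $j$th row $z_j$ of $Z$ be the nonnegative multiple of $x_j+y_j$ of norm $|w_j|^{1/2}$. Then
$$\|x_j-z_j\|^2+\|y_j-z_j\|^2=\|x_j\|^2+\|y_j\|^2+2|w_j|-2|w_j|^{1/2}\|x_j+y_j\|\le\|x_j-y_j\|^2. \tag{4.1}$$

By (1.1), the quadratic form
$$J_0(X,Y)=J(X,Y)-\frac{\|X\|_F^2+\|Y\|_F^2}{2\kappa}$$
lies between $0$ and $\frac{\kappa^2-1}{2\kappa}(\|X\|_F^2+\|Y\|_F^2)$. Put $\alpha=J_0(X,Y)$ and $\beta=\|X-Y'\|_F^2/(2\kappa)$. Then
$$J(X,Y)-W/\kappa=\alpha+\beta,\qquad J(Z,DZ)-W/\kappa=J_0(Z,DZ).$$
The triangle inequality for $J_0^{1/2}$, together with (4.1) and the Cauchy–Schwarz inequality, yields
$$J_0(Z,DZ)^{1/2}\le\sqrt\alpha+\sqrt{(\kappa^2-1)\beta}\le\kappa\sqrt{\alpha+\beta}.\qquad\square$$

**PROPOSITION 4.3.** *For every $w\in\mathbb C^N$,*
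$$\nu_1(w)\le\tfrac12\Big(1+\sqrt{2\chi^2\kappa^2-1}\Big)\,\nu(w). \tag{4.2}$$
*If $\kappa>1$, then also*
$$\nu_1(w)\le\chi B(\kappa)\,\frac W\kappa+a^2\kappa^2\Big(\nu(w)-\frac W\kappa\Big). \tag{4.3}$$

*Proof.* Let $(X,Y)$ be a factorization of cost $\nu(w)$, with $k$ columns and with rows $x_j,y_j$. Let $\mathbf g$ be a standard complex Gaussian vector in $\mathbb C^k$.

The variable $(x_j\mathbf g)\overline{(y_j\mathbf g)}$ has mean $w_j$ and variance $\|x_j\|^2\|y_j\|^2$. Hence, for $s\ge0$,
$$\mathbb E\big|w_j-s(x_j\mathbf g)\overline{(y_j\mathbf g)}\big|\le\sqrt{(1-s)^2+s^2}\;\|x_j\|\,\|y_j\|.$$
By (1.1), $\sum_j\|x_j\|\|y_j\|\le\kappa\nu(w)$. Apply Lemma 4.1 to $(\sqrt s\,X\mathbf g,\sqrt s\,Y\mathbf g)$ and take expectations:
$$\nu_1(w)\le\Big(s+\chi\kappa\sqrt{(1-s)^2+s^2}\Big)\nu(w).$$
The choice $s=\frac12-\frac12(2\chi^2\kappa^2-1)^{-1/2}$ gives (4.2).

For (4.3), take $Z$ from Lemma 4.2. Define the random vector $\xi$ by
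$$\xi_j=\|z_j\|\,f(g_j),\qquad g_j=z_j\mathbf g/\|z_j\|,$$
with $\xi_j=0$ if $z_j=0$. Write $\xi=aZ\mathbf g+\xi'$.

The variable $f(g_j)-ag_j$ has mean zero and is uncorrelated with $g_j$. It is also independent of the component of $\mathbf g$ orthogonal to $z_j^H$. Thus $\mathbb E[\xi'\mathbf g^H]=0$ and $\mathbb E\|\xi'\|^2=(b-a^2)W$. It follows that
$$\mathbb EJ(\xi,D\xi)=a^2J(Z,DZ)+\mathbb EJ(\xi',D\xi')\le a^2J(Z,DZ)+\kappa(b-a^2)W.$$
Moreover, $\mathbb E|w_j-\xi_j\overline{(D\xi)_j}|=\eta|w_j|$. Lemmas 4.1 and 4.2 now give
$$\nu_1(w)\le\big(a^2+\kappa^2(b-a^2)+\chi\kappa\eta\big)\frac W\kappa+a^2\kappa^2\Big(\nu(w)-\frac W\kappa\Big).$$
Since $\chi\ge1$, assertion 1 of Lemma 3.1 completes the proof. □

### 4.2. Extremal matrices.

We want the block $Q$ of Lemma 3.3 to act on both factors, although one is measured by $G$ and the other by $G^{-1}$. For this we let the phases of $w$ shift a cycle of orthogonal subspaces. Two consecutive subspaces carry $Q$ and $Q^{-1}$, and $G$ varies slowly along the rest of the cycle.

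**PROPOSITION 4.4.** *Let $\kappa>1$ and $\delta>0$. There are $N$ and a Hermitian matrix $G$ of order $N$, with extreme eigenvalues $\kappa^{-1}$ and $\kappa$ and with $\chi\le1+\delta$, such that the vector $w_j=\zeta^{-j}$, $\zeta=e^{2\pi i/N}$, satisfies*
$$\nu(w)=N/\kappa,\qquad \nu_1(w)\ge(B(\kappa)-\delta)\,N/\kappa.$$

*Proof.* Take $S$, $Q$ and $L$ from Lemma 3.3, with $\delta/2$ in place of $\delta$. Let $\ell\ge1$ and $n>2\ell$ be integers, and put $N=nL$ and $D=\operatorname{diag}(\zeta^j)$.

Let $\mathcal H_0\subset\mathbb C^N$ be the space of $L$-periodic vectors, and let $\mathcal H_k=D^k\mathcal H_0$. The space $\mathcal H_k$ is spanned by the Fourier vectors $(\zeta^{jl})_j$ with $l\equiv k\pmod n$. Therefore $\mathbb C^N$ is the orthogonal sum of $\mathcal H_0,\dots,\mathcal H_{n-1}$, and $\mathcal H_n=\mathcal H_0$. Each coordinate vector $e_j$ has a component of squared norm $1/n$ in each $\mathcal H_k$. We regard $Q$ as an operator on $\mathcal H_0$.

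Put
$$c_k=\begin{cases}\kappa^{-1+(k-1)/\ell},&1\le k\le\ell,\\ 1,&\ell<k\le n-\ell,\\ \kappa^{1-(n-k)/\ell},&n-\ell<k\le n.\end{cases}$$
Then $c_1=\kappa^{-1}$, $c_n=\kappa$ and $c_{k+1}/c_k\le\kappa^{1/\ell}$. Define
$$G=Q\ \text{ on }\mathcal H_0,\qquad G=DQ^{-1}D^{-1}\ \text{ on }\mathcal H_1,\qquad G=c_kI\ \text{ on }\mathcal H_k\quad(2\le k\le n-1).$$
The extreme eigenvalues of $G$ are $\kappa^{-1}$ and $\kappa$. Since $G=I$ on all but $2\ell$ of the subspaces, the diagonal entries of $G$ and $G^{-1}$ are at most $1+2\ell(\kappa-1)/n$. Thus
$$\chi\le1+2\ell(\kappa-1)/n. \tag{4.4}$$

Let $X\in\mathbb C^{N\times d}$ be obtained by repeating the rows of $S$ periodically. Then $(X,DX)$ is a factorization of $w$, with $GX=X/\kappa$ and $G^{-1}DX=DX/\kappa$. Its cost is $N/\kappa$, so $\nu(w)=N/\kappa$ by (2.1).

Any factorization of $w$ with one column has the form $(x,Dy)$, where $x_j\bar y_j=1$ for all $j$. Let $x^{(k)},y^{(k)}$ be the components of $x,y$ in $\mathcal H_k$. Then
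$$J(x,Dy)=\sum_{k=0}^{n-1}J_k,\qquad J_k=J(x^{(k)},Dy^{(k)})\ge0.$$
Apply Lemma 3.3 to $x^{(0)}$ and $y^{(0)}$, and extend the diagonal of $\Theta$ periodically to length $N$. This gives
$$J_0=\tfrac12\big(x^{(0)H}Qx^{(0)}+y^{(0)H}Qy^{(0)}\big)\ge\operatorname{Re}y^{(0)H}\Theta x^{(0)}.$$
For $1\le k\le n-1$ we have $G\succeq c_kI$ on $\mathcal H_k$ and $G\preceq c_{k+1}I$ on $\mathcal H_{k+1}$. Since $\|\Theta\|\le1$,
$$J_k\ge\tfrac12\big(c_k\|x^{(k)}\|^2+c_{k+1}^{-1}\|y^{(k)}\|^2\big)\ge\kappa^{-1/(2\ell)}\operatorname{Re}y^{(k)H}\Theta x^{(k)}.$$
The matrix $\Theta$ preserves $\mathcal H_0$ and commutes with $D$, so it preserves every $\mathcal H_k$. Summing over $k$ and using $x_j\bar y_j=1$, we obtain
$$\kappa^{1/(2\ell)}J(x,Dy)\ge\operatorname{Re}y^H\Theta x=\operatorname{tr}\Theta\ge\big(B(\kappa)-\delta/2\big)N/\kappa.$$
It remains to choose first $\ell$, and then $n$ in (4.4), sufficiently large. □

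## 5. Main result and sharpness.

### 5.1. Main result.

We can now extend the theorem of [1] to nonnormal matrices.

**THEOREM 5.1.** *Let $A=U\Lambda U^{-1}\in\mathbb C^{N\times N}$ have distinct nonzero eigenvalues, let $\|U\|\,\|U^{-1}\|\le\kappa$, and let $1\le m<N$. The following assertions hold in the GMRES case and in Arnoldi's case.*

1. *For every $\kappa\ge1$,*
$$\Psi\le\Phi\le\min\Big\{\tfrac12\big(1+\sqrt{2\chi^2\kappa^2-1}\big),\ \ \chi B(\kappa)+2\kappa^2(1-\theta)\Big\}\,\Psi. \tag{5.1}$$
2. *If $\kappa\le9/8$, then*
$$\Phi\le\chi B(\kappa)\,\Psi. \tag{5.2}$$
3. *For every $\kappa>1$ and $\delta>0$ there are $N$, $m$ and $A$ as above, with $\|U\|\,\|U^{-1}\|=\kappa$, $\chi\le1+\delta$ and $\theta\ge1-\delta$, such that*
$$\Phi\ge(B(\kappa)-\delta)\,\Psi.$$

*In particular, $B(\kappa)$ cannot be replaced by a smaller number in (5.1) or (5.2).*

*Proof.* Choose $w\in\mathcal W$ with $\nu(w)=1/\Phi$. Lemma 2.1 gives $\Phi/\Psi\le\nu_1(w)/\nu(w)$, so (4.2) gives the first bound in (5.1). This also settles the case $\kappa=1$.

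Let $\kappa>1$ and put $\theta'=\|w\|_1/(\kappa\nu(w))$. By (2.1) and $\|w\|_1\ge1/M$, we have $\theta\le\theta'\le1$. Inequality (4.3) becomes
$$\Phi/\Psi\le\theta'\chi B(\kappa)+(1-\theta')a^2\kappa^2.$$
Since $a^2\le2$, the second bound in (5.1) follows. If $\kappa\le9/8$, then $a^2\kappa^2<1\le\chi B(\kappa)$ by Lemma 3.1. This proves (5.2).

For assertion 3, take $G$ and $w$ from Proposition 4.4, with $\delta/2$ in place of $\delta$. Put
$$U=G^{1/2},\qquad m=N-1,\qquad \lambda_j=R+\zeta^{-j}\quad(R>1).$$
The set $\mathcal A$ is now an affine hyperplane, so $\mathcal W$ consists of one vector. If $w'$ is any nonzero multiple of that vector, then
$$\frac\Phi\Psi=\frac{\nu_1(w')}{\nu(w')},\qquad \theta=\frac{\|w'\|_1}{\kappa\nu(w')}.$$
The node polynomial $\pi(z)=(z-R)^N-1$ satisfies $1/\pi'(\lambda_j)=\zeta^{-j}/N$.

In Arnoldi's case, the vector in $\mathcal W$ annihilates the values of all polynomials in $\mathbb P_{N-2}$. It is therefore proportional to $(1/\pi'(\lambda_j))_j$. We may take $w'=w$, and the assertion follows with $\theta=1$.

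In the GMRES case, the entries of the vector in $\mathcal W$ are the values at $0$ of the Lagrange polynomials, namely $-\pi(0)/(\lambda_j\pi'(\lambda_j))$. We may take
$$w'_j=\zeta^{-j}R/(R+\zeta^{-j}),$$
which tends to $w_j$ as $R\to\infty$. Since $\nu$ is continuous and $\nu_1$ is lower semicontinuous, the assertion holds for large $R$. □

For $\kappa=1$ we recover $\Psi=\Phi=M$. By (1.2), $\chi-1$ is of second order in $\kappa-1$, so it does not affect the slope. Lemma 3.2 therefore gives the following consequence.

**COROLLARY 5.2.** *For either method, let $\Gamma(\kappa)$ be the supremum of $\Phi/\Psi$ over all $N$, $m$ and $A$ as in Theorem 5.1. Then $\Gamma(\kappa)\ge B(\kappa)$ for all $\kappa\ge1$, and*
$$B(\kappa)\le\Gamma(\kappa)\le\Big(1+\frac{(\kappa-1)^2}{2\kappa}\Big)B(\kappa)\qquad\text{for }1\le\kappa\le9/8.$$
*In particular, $\Gamma(\kappa)=1+\gamma(\kappa-1)+O((\kappa-1)^2)$ as $\kappa\downarrow1$.*

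### 5.2. Real spectra.

For a fixed real spectrum, we can also compare the two first-order deviations from $M$.

We use the complex Grothendieck inequality [12]. There is a least constant $K_G$ such that, for every finite complex matrix $(c_{jk})$ and all unit vectors $u_j,v_k$ in a complex Hilbert space,
$$\Big|\sum_{j,k}c_{jk}\langle u_j,v_k\rangle\Big|\le K_G\max_{|s_j|=|t_k|=1}\Big|\sum_{j,k}c_{jk}s_jt_k\Big|. \tag{5.3}$$
It is known that $1.33<K_G<1.41$.

**THEOREM 5.3.** *Fix $1\le m<N$, a real diagonal matrix $\Lambda$ with distinct nonzero entries, and a Hermitian matrix $H$. Let $A_\varepsilon=e^{\varepsilon H/2}\Lambda e^{-\varepsilon H/2}$. For either method there are numbers $\Phi'$ and $\Psi'$ such that, as $\varepsilon\downarrow0$,*
$$\Phi(A_\varepsilon)=M+\varepsilon\Phi'+o(\varepsilon),\qquad \Psi(A_\varepsilon)=M+\varepsilon\Psi'+o(\varepsilon),$$
*and*
$$0\le\Psi'\le\Phi'\le K_G\Psi'.$$
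*No constant smaller than $K_G$ works for all $N$, $m$, $\Lambda$ and $H$.*

*Proof.* The matrix $G=e^{\varepsilon H}$ satisfies (1.1) with $\kappa=e^{\varepsilon\|H\|}$. For a balanced factorization of $w$,
$$J(Z,DZ)=W-\tfrac\varepsilon2\operatorname{tr}Z^H(D^HHD-H)Z+O(\varepsilon^2W).$$
Let $\Delta_k(w)$ be the maximum of $\frac12\operatorname{tr}Z^H(D^HHD-H)Z$ over balanced factorizations with $k$ columns. Only $ZZ^H$ matters, so $\Delta_k=\Delta_N$ for $k\ge N$. Each $\Delta_k$ is continuous in $w$, and $|\Delta_k(w)|\le\|H\|W$.

By Lemma 4.2 and (2.1), balancing a factorization that is optimal for $\nu$ or for $\nu_1$ increases its cost by at most $(\kappa^2-1)(\kappa-\kappa^{-1})W$. Hence, uniformly in $w$,
$$\nu(w)=W-\varepsilon\Delta_N(w)+O(\varepsilon^2W),\qquad \nu_1(w)=W-\varepsilon\Delta_1(w)+O(\varepsilon^2W).$$

Let $\mathcal W_0$ be the compact set of minimizers of $\|\cdot\|_1$ on $\mathcal W$. By (2.1), the minimizers of $\nu$ and $\nu_1$ on $\mathcal W$ stay bounded as $\varepsilon\downarrow0$ and accumulate only in $\mathcal W_0$. Lemma 2.1 therefore gives the two expansions, with
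$$\Phi'=M^2\max_{\mathcal W_0}\Delta_N,\qquad \Psi'=M^2\max_{\mathcal W_0}\Delta_1.$$

Since $\Lambda$ is real, $w\in\mathcal W$ implies $\operatorname{Re}w\in\mathcal W$. Thus every $w\in\mathcal W_0$ is real, and we may take $D_{jj}=\pm1$. Write the rows of $Z$ as $|w_j|^{1/2}u_j$, with $\|u_j\|=1$. Then
$$\tfrac12\operatorname{tr}Z^H(D^HHD-H)Z=-2\operatorname{Re}\sum_{w_j>0}\ \sum_{w_k<0}H_{jk}\,|w_jw_k|^{1/2}\,u_ku_j^H.$$
A common phase can be absorbed into the $u_k$ with $w_k<0$. So (5.3) gives $0\le\Delta_1(w)\le\Delta_N(w)\le K_G\Delta_1(w)$, which proves the inequalities.

For optimality, take $N=2n$, $m=N-1$ and $0<\lambda_1<\dots<\lambda_N$. Then $\mathcal W$ consists of one vector, whose entries are nonzero and alternate in sign. As $H$ varies, the coefficients $H_{jk}|w_jw_k|^{1/2}$ in the last sum run over all complex $n\times n$ matrices. Since $n$ is arbitrary, the definition of $K_G$ finishes the proof. □

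## 6. Concluding remarks.

The equality of the min-max and worst-case values is stable under a loss of normality, uniformly in the dimension, the step and the spectrum. The exact first-order loss is $\gamma(\kappa-1)$. The upper bounds use only that $\mathcal A$ is an affine set not containing zero. They therefore apply equally to Chebyshev polynomials of matrices and to polynomial approximation of matrix functions.

We have not determined $\Gamma(\kappa)$ for large $\kappa$. When $\chi$ tends to one, the lower and upper bounds of Theorem 5.1 are both asymptotically linear in $\kappa$, with coefficients $0.6266\ldots$ and $1/\sqrt2=0.7071\ldots$ With no restriction on $\chi$, our upper bound is only quadratic in $\kappa$. We also make no claim about the worst case over real initial vectors.
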